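# Sharp Symmetry Thresholds for Strong Convergence of Proximal Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal point algorithm for a convex function with a minimizer converges weakly in Hilbert space. The convergence is strong for even functions, while Güler's example shows that it is not strong in general. We locate the boundary between these two facts. Consider the lower semicontinuous convex functions $f\ge0$ with $f(0)=0$ and $f(-x)\le\omega(f(x))$, where $\omega$ is a concave modulus. For each $\omega$ and each nonsummable sequence of positive step sizes, we give an explicit series whose divergence is necessary and sufficient for strong convergence on the whole class. For bounded step sizes the condition becomes
$$\int_0^1\frac{dt}{t\log^2(e\,\omega(t)/t)}=\infty .$$
The same test is exact for the gradient flow and the unit-step gradient method on 1-smooth functions. With symmetry imposed on a merit function, it is also exact for alternating projections and for cyclic relaxed proximal sweeps whose parameters are bounded above and away from zero. For general maximal monotone operators satisfying an operator form of the inequality, the exact test for these sweeps is Osgood's condition $\int_0^1dt/\omega(t)=\infty$.

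**Keywords:** Proximal point algorithm, strong convergence, even convex functions, maximal monotone operators, maximal inequality.

## 1. Introduction

Throughout, $\mathcal H$ denotes a real Hilbert space. We identify a maximal monotone operator $\mathcal A$ with its graph and write $\mathcal J_\beta^{\mathcal A}=(I+\beta\mathcal A)^{-1}$ for $\beta>0$. Let $\Gamma(\mathcal H)$ be the set of lower semicontinuous convex functions $f:\mathcal H\to[0,\infty]$ that vanish somewhere. A proper lower semicontinuous convex function with a minimizer belongs to this set once its minimum is subtracted.

For $f\in\Gamma(\mathcal H)$, the proximal point algorithm [2] is
$$x_n=\mathcal J^{\partial f}_{\beta_n}x_{n-1},\qquad \beta_n>0,\qquad \sum_{n=1}^\infty\beta_n=\infty. \tag{1}$$
It converges weakly to a minimizer [3]. Güler [4], building on a gradient flow of Baillon [5], showed that the convergence need not be strong. Hundal [6] did the same for alternating projections. The usual remedy is to change the algorithm. For instance, Ngoc [1] follows each sweep of relaxed resolvents by a steepest-descent step of Yamada's type [7], and obtains strong convergence whenever the operators have a common zero.

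We ask when such a change is needed. Apart from compactness and the presence of an interior minimizer [8], the classical source of strong convergence is symmetry. Bruck [9] treated gradient flows of even functions, and Brezis and Lions [3] treated (1). Okochi [10] relaxed evenness for the flow to $f(-cx)\le f(x)$ with $c>0$. For odd or linear operators, and related inequalities, see [11, 12, 13].

By convexity, Okochi's condition amounts to allowing a constant factor between $f(-cx)$ and $f(x)$. To our knowledge, it has not been determined how fast this factor may grow as $f(x)\to0$.

A *modulus* is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$. We measure the lack of symmetry by the inequality
$$f(-x)\le\omega(f(x))\qquad\text{for all }x\in\operatorname{dom}f. \tag{2}$$
Our convergence results need only a weaker asymptotic form of (2), which also covers the compactness and interior conditions. There are three main results.

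- Theorem 1 decides, for every modulus and every step sequence in (1), whether (2) forces strong convergence. For example, if $\omega(t)=t^\vartheta$ near zero with $0<\vartheta<1$, the steps $\beta_n=\exp(\exp(n^a))$, $a>0$, do so exactly when $a\ge1/2$.
- Theorem 2 gives one exact integral test for several methods, including the sweeps of [1] with bounded parameters and no steepest-descent step. For $0<a<1$, a factor $\exp((\log(1/f(x)))^a)$ between $f(-x)$ and $f(x)$ is admissible exactly when $a\le1/2$.
- Theorem 3 treats these sweeps for operators that need not be subdifferentials. Under the operator form of (2), the critical factor is only logarithmic.

Testing an orbit against a reflected point is Bruck's idea [9]. Counterexamples that move slowly along a curve on the unit sphere go back to [5, 6]; recent constructions of this kind are in [14, 15]. The new ingredient is the Hardy–Littlewood maximal theorem, which we use in both directions. It finds long stretches on which an orbit hardly moves, and it prescribes the speed of a counterexample when the test fails.

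Section 2 contains the lemmas. Section 3 states and proves the theorems. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

Fix a modulus $\omega$ and put $\varphi=\omega^{-1}$. Then $\varphi$ is convex, increasing and 1-Lipschitz, and
$$\omega(rt)\ge r\,\omega(t)\qquad(0\le r\le1). \tag{3}$$
We write $X\asymp Y$ when $X/Y$ lies between two positive constants.

**Definition 1.** A function $f\in\Gamma(\mathcal H)$ is *$\omega$-symmetric* if every bounded sequence $\{u_j\}$ with $f(u_j)\to0$ has a subsequence along which, for some $c>0$ and some points $z_j$,
$$z_j+cu_j\ \text{ converges in norm},\qquad f(z_j)=O\big(\omega(f(u_j))\big).$$

Inequality (2) implies this property, with $z_j=-u_j$. So does $f(-cx)\le\omega(f(x))$, with $z_j=-cu_j$. The property holds for every $\omega$ in two further cases. If bounded minimizing sequences have norm convergent subsequences, take $z_j$ to be a fixed minimizer. If $p$ is an interior point of the set of minimizers, take $z_j=p-c(u_j-p)$ with $c$ small.

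**Lemma 1** (see [16]). *If $h\in L^2(\mathbb R)$, then $Mh\in L^2(\mathbb R)$, where $Mh(s)$ is the supremum of $|I|^{-1}\int_I|h|$ over the bounded intervals $I$ of positive length containing $s$.*

**Lemma 2** (see [8, Chapter II], applied to the inverse operator). *A monotone operator whose range lies in a bounded closed convex set $Q$ has a maximal monotone extension with range in $Q$. This extension has domain $\mathcal H$.*

**Lemma 3.** *Let $\mathcal A$ be maximal monotone, $\beta>0$, $0<\gamma\le1$ and $p=\gamma\beta$. Put $y=\mathcal J_\beta^{\mathcal A}x$, $a=(x-y)/\beta\in\mathcal Ay$ and $x^+=(1-\gamma)x+\gamma y$. Then, for all $z,v\in\mathcal H$,*
$$\|x^+-z\|^2=\|x-z\|^2+2p\langle a,z-y\rangle-p(2\beta-p)\|a\|^2, \tag{4}$$
$$\|x^+-z\|^2\le\|x-z\|^2+2p\langle a,v-y\rangle+\|z-v\|^2. \tag{5}$$

*Proof.* Expanding $x^+=x-pa$ and using $x=y+\beta a$ gives (4). For (5), use $2p\langle a,z-v\rangle\le p^2\|a\|^2+\|z-v\|^2$ and $p\le\beta$. ∎

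**Lemma 4.** *Let $f$ be $\omega$-symmetric and $t_n\ge1$. Suppose that, for some constant $K>0$,*
$$\|x_n-z\|^2\le\|x_m-z\|^2+Kt_nf(z)\qquad(m\le n,\ z\in\mathcal H). \tag{6}$$
*Suppose also that there are indices $n_j\ge m_j\to\infty$ with*
$$\|x_{n_j}-x_{m_j}\|\to0,\qquad t_{m_j}\,\omega(f(x_{n_j}))\to0. \tag{7}$$
*Then $\{x_n\}$ converges strongly to a minimizer of $f$.*

*Proof.* By (6), the distance from $x_n$ to each minimizer is nonincreasing. Thus $u_j=x_{n_j}$ is bounded, and $f(u_j)\to0$ by (7). After passing to a subsequence, $u_j$ converges weakly to a minimizer. Translate this minimizer to $0$, and put $\rho=\lim\|x_n\|$.

Pass to a further subsequence and take $z_j$ from Definition 1, with $z_j+cu_j\to w$. For fixed $m$, (6) and (7) give
$$\|u_j-z_j\|^2-\|x_m-z_j\|^2\le o(1).$$
Expanding and letting $j\to\infty$, we obtain
$$\rho^2-\|x_m\|^2+2c\rho^2+2\langle x_m,w\rangle\le0.$$
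Letting $m=n_j\to\infty$ gives $2c\rho^2\le0$. ∎

**Lemma 5.** *Let $\mathcal A$ be maximal monotone with domain $\mathcal H$. Let $\beta_n>0$, $0<\gamma_n\le1$, $p_n=\gamma_n\beta_n$ and $R_n=(1-\gamma_n)I+\gamma_n\mathcal J_{\beta_n}^{\mathcal A}$. Suppose that $(y_n,a_n)\in\mathcal A$ for large $n$, that $\{y_n\}$ is not Cauchy, and that*
$$\sum_n\|y_{n-1}-y_n-p_na_n\|<\infty,\qquad\sum_n(\beta_n-p_n)^2\|a_n\|^2<\infty.$$
*Then, for some $x_0$, the sequence $x_n=R_nx_{n-1}$ does not converge strongly.*

*Proof.* Each $R_n$ is onto. If $\gamma_n=1$, its range is the domain of $\mathcal A$. If $\gamma_n<1$, it is Lipschitz and strongly monotone. Hence, for any large $m$, we can choose $x_0$ so that $x_m=y_m$.

Write $x_n=x_{n-1}-p_nb_n$ with $b_n\in\mathcal A(x_{n-1}-\beta_nb_n)$, and put $E_n=x_{n-1}-y_n-p_na_n$. Monotonicity gives
$$\langle b_n-a_n,E_n\rangle\ge\beta_n\|b_n-a_n\|^2+(\beta_n-p_n)\langle b_n-a_n,a_n\rangle.$$
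Since $x_n-y_n=E_n-p_n(b_n-a_n)$ and $p_n\le\beta_n$, it follows that
$$\|x_n-y_n\|^2\le\|E_n\|^2+(\beta_n-p_n)^2\|a_n\|^2.$$
By induction,
$$\sup_{n\ge m}\|x_n-y_n\|\le\sum_{n>m}\|y_{n-1}-y_n-p_na_n\|+\Big(\sum_{n>m}(\beta_n-p_n)^2\|a_n\|^2\Big)^{1/2}.$$
The right side tends to zero as $m\to\infty$. So $\{x_n\}$ is not Cauchy when $m$ is large. ∎

The next lemma is a known type of comparison (see [4]). We include its short proof.

**Lemma 6.** *Let $f\in\Gamma(\mathcal H)$. All trajectories of $\dot x\in-\partial f(x)$ converge strongly if and only if all sequences (1) with $\beta_n=1$ do.*

*Proof.* Start both processes at $z\in\operatorname{dom}f$. Let $y(t)$ be the piecewise linear interpolation of $\{x_n\}$, and let $a_n=x_{n-1}-x_n\in\partial f(x_n)$. By monotonicity, almost everywhere on $(n-1,n)$,
$$\tfrac12\tfrac{d}{dt}\|x-y\|^2\le\langle\dot x+a_n,x_n-y\rangle\le(\|\dot x\|+\|a_n\|)\|a_n\|.$$
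The standard energy inequalities give $\int_0^\infty\|\dot x\|^2\le f(z)$ and $\sum\|a_n\|^2\le f(z)$. Hence $\sup_t\|x(t)-y(t)\|^2\le4f(z)$.

Along either process $f$ tends to zero. Thus late tails of an orbit of one kind are uniformly as close as we wish to orbits of the other kind, and the Cauchy property transfers. ∎

**Lemma 7.** *There are constants $D,L>0$ and a $C^2$ curve $u:[0,\infty)\to L^2(0,\infty)$ with the following properties. The derivative $u''$ is bounded. Both $u(\theta)$ and $u'(\theta)$ are unit vectors supported in $[\theta,\theta+D]$. For $d\ge0$, the numbers*
$$\kappa(d)=\langle u(\theta),u(\theta+d)\rangle,\qquad \eta(d)=\langle u'(\theta),u(\theta+d)\rangle=-\langle u(\theta),u'(\theta+d)\rangle$$
*do not depend on $\theta$, and*
$$0\le\kappa(d)\le1,\qquad \kappa(d)\,\frac{1-e^{-Ld}}{L}\le\eta(d)\le\min\{d,1\}. \tag{8}$$

*Proof.* Let $\psi(s)=C\max\{s(D-s),0\}^3$, with $C,D>0$ chosen so that $\|\psi\|_2=\|\psi'\|_2=1$. Put $u(\theta)=\psi(\cdot-\theta)$.

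The autocorrelation $\kappa$ is even and $C^4$, with $\kappa(0)=1$, $\kappa''(0)=-1$, $|\kappa''|\le1$ and $\eta=-\kappa'$. Together with the Cauchy–Schwarz inequality, this gives the upper bounds. Both $\kappa$ and $\eta$ vanish for $d\ge D$.

A convolution of log-concave functions is log-concave [17], so $\eta/\kappa$ is nondecreasing on $[0,D)$. It equals $d+O(d^3)$ near zero. Choose $0<d_0<\min\{1,D\}$ such that $\eta/\kappa\ge d/(1+d)$ on $[0,d_0]$, and put $L=2/d_0$. Since $1-e^{-s}\le s/(1+s/2)$ for $s\ge0$,
$$\frac{1-e^{-Ld}}L\le\min\Big\{\frac d{1+d},\frac{d_0}{1+d_0}\Big\}.$$
This proves the lower bound. ∎

## 3. Main Results

Each convergence assertion below refers to all real Hilbert spaces and all initial points. The limit is a minimizer, or a common zero, of the data.

Given the steps in (1), define
$$t_n=1+\sum_{k=1}^n\beta_k,\qquad\sigma_n=\frac{\beta_n}{t_n},\qquad s_n=\sum_{k=1}^n\sigma_k,$$
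$$k(n)=\min\{k\ge0:\ t_k\,\omega(1/t_n)\ge1\},\qquad g_n=1+s_n-s_{k(n)}.$$
Here $0<\sigma_n<1$. The indices $k(n)\le n$ are nondecreasing and tend to infinity. Since $t_{n-1}/t_n=1-\sigma_n$ and $t_n\to\infty$, we have $s_n\to\infty$. Moreover,
$$t_m\le t_ne^{-(s_n-s_m)},\qquad g_n\le g_m+s_n-s_m\qquad(m\le n). \tag{9}$$

**Theorem 1.** *Let $\omega$ be a modulus, and let $\beta_n>0$ with $\sum\beta_n=\infty$. The following are equivalent.*

*(i) The steps satisfy*
$$\sum_{n=1}^\infty\frac{\sigma_n}{g_n^2}=\infty. \tag{T1}$$

*(ii) Algorithm (1) converges strongly for every $\omega$-symmetric function.*

*(iii) Algorithm (1) converges strongly for every Lipschitz convex $f\ge0$ satisfying $f(0)=0$ and (2).*

*Proof.* Clearly (ii) implies (iii). Steps 1 and 2 show that (i) implies (ii). Steps 3–5 construct a counterexample to (iii) when (i) fails.

**Step 1.** We estimate the increments. Write $f_n=f(x_n)$ and $d_n=\|x_n-x_{n-1}\|$. By (4) and the subgradient inequality,
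$$\|x_n-z\|^2\le\|x_{n-1}-z\|^2+2\beta_n(f(z)-f_n)-d_n^2.$$
This gives (6). Taking a minimizer for $z$ gives $\sum(\beta_nf_n+d_n^2)<\infty$. Taking $z=x_{n-1}$ gives $d_n^2\le\beta_n(f_{n-1}-f_n)$ for $n\ge2$. In particular, $f_n$ is nonincreasing, and
$$\frac{d_n^2}{\sigma_n}\le d_n^2+t_{n-1}(f_{n-1}-f_n)=d_n^2+\beta_nf_n+t_{n-1}f_{n-1}-t_nf_n.$$
Therefore
$$f_n=O(1/t_n),\qquad\sum_n d_n^2/\sigma_n<\infty. \tag{10}$$

**Step 2.** We find the indices required by Lemma 4. Put $h=d_n/\sigma_n$ on $(s_{n-1},s_n]$ and $h=0$ on $(-\infty,0]$. By (10), $h\in L^2$.

Fix an integer $j\ge1$. The interval $I_n=[s_{k(n)}-j-1,\ s_n]$ has length $g_n+j$ and contains $(s_{n-1},s_n]$. If $\int_{I_n}h\ge1/j$ for all large $n$, then
$$Mh\ge\frac1{j(j+1)g_n}\quad\text{on }(s_{n-1},s_n]$$
for all large $n$. This contradicts (T1) and Lemma 1.

Hence there are arbitrarily large $n$ with $\int_{I_n}h<1/j$. Let $m$ be the least index with $s_m\in I_n$, and take $n$ so large that $m\ge j$. Then $\|x_n-x_m\|<1/j$ and $s_m\le s_{k(n)}-j$. By (9) and the minimality of $k(n)$,
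$$t_m\,\omega(1/t_n)\le e^{1-j}\,t_{k(n)-1}\,\omega(1/t_n)<e^{1-j}.$$
By (3) and (10), $\omega(f_n)=O(\omega(1/t_n))$. So the pairs $(m_j,n_j)=(m,n)$ satisfy (7), and Lemma 4 proves (ii).

**Step 3.** Assume now that $\sum\sigma_n/g_n^2<\infty$. We choose the speed of the counterexample. Set
$$\Lambda(s)=\inf_{n\ge1}\big(g_n+|s-s_n|\big)\qquad(s\ge0).$$
This function is 1-Lipschitz and at least $1$.

Put $h_0=1/g_m$ on $(s_{m-1},s_m]$ and $h_0=0$ elsewhere, so that $h_0\in L^2$. By (9), $h_0\ge1/(3g_n)$ on $[s_n,s_n+g_n]$. This interval and a point $s$ lie in an interval of length at most $g_n+|s-s_n|$. Hence $Mh_0\ge1/(3\Lambda)$, and Lemma 1 gives $\int_0^\infty\Lambda^{-2}<\infty$.

Take $D,L,u$ from Lemma 7. Put $\varepsilon=\min\{1,1/(3D)\}$ and $\lambda_n=\varepsilon\Lambda(s_n)$. The properties of $\Lambda$ give
$$\lambda_n\to\infty,\qquad\lambda_n\le g_n,\qquad|\lambda_{n+1}-\lambda_n|\le\sigma_{n+1},\qquad\sum_n\frac{\sigma_n}{\lambda_n^2}<\infty. \tag{11}$$
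Fix $n_0\ge1$ such that
$$\sum_{n>n_0}\frac{\sigma_n}{\lambda_n^2}\le\frac18,\qquad\text{and}\qquad\lambda_n\ge\max\{4,2L\},\quad16g_n^2e^{1-g_n/2}\le1\quad(n\ge n_0). \tag{12}$$
Define
$$\delta_n=\frac{\sigma_n}{\lambda_n},\qquad\theta_n=\sum_{k=1}^n\delta_k,\qquad w_n=\frac{\delta_n}{\beta_n}=\frac1{\lambda_nt_n},\qquad b_n=\frac1{\lambda_n^2t_n}.$$
Then $\sum\delta_n^2<\infty$. Also $\theta_n\to\infty$, because $\lambda_n\le g_1+s_n$ and $s_n\to\infty$.

We claim that
$$n_0\le k\le n,\quad\theta_n-\theta_k<D\quad\Longrightarrow\quad w_k\le e^{1-g_n/2}\,\omega(1/t_n). \tag{13}$$
Suppose that $s_n-s_k\ge g_n/2$. The indices $m\in(k,n]$ with $s_n-s_m<g_n/2$ would then have $\sum\sigma_m\ge g_n/2$ and $\lambda_m\le3\varepsilon g_n/2$. This would give $\theta_n-\theta_k\ge1/(3\varepsilon)\ge D$.

So $s_n-s_k<g_n/2$, that is, $s_k-s_{k(n)}>g_n/2-1>0$. By (9), $w_k\le1/t_k\le e^{1-g_n/2}/t_{k(n)}$. The definition of $k(n)$ now gives (13).

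**Step 4.** We construct a positively homogeneous convex function. From now on all indices are at least $n_0$. By (11) and (12), $|\log(\lambda_{n+1}/\lambda_n)|\le\sigma_{n+1}/4$. Hence
$$w_{n+1}/w_n\le e^{-3\sigma_{n+1}/4}\le e^{-L\delta_{n+1}}.$$
Set $w(\theta)=w_ne^{-L(\theta-\theta_n)}$ on $[\theta_n,\theta_{n+1})$. Then $e^{L\theta}w(\theta)$ is nonincreasing. Put $V_n=\int_{\theta_n}^\infty w$. The same bounds give
$$e^{-3/4}\le\frac{V_n-V_{n+1}}{b_n\sigma_{n+1}}\le e^{1/4},\qquad\frac13\le\frac{b_n-b_{n+1}}{b_n\sigma_{n+1}}\le\frac32.$$
For the second pair we used $b_{n+1}/b_n=(1-\sigma_{n+1})(\lambda_n/\lambda_{n+1})^2$. Since $V_n$ and $b_n$ tend to zero, summation yields
$$b_n/4\le V_n\le4b_n. \tag{14}$$

On $L^2(0,\infty)$, write $u_n=u(\theta_n)$ and define
$$v_n=V_nu_n-w_nu'(\theta_n),\qquad F(x)=\max\Big\{0,\ \sup_{k\ge n_0}\langle v_k,x\rangle\Big\}.$$
Since $\|v_n\|\le V_n+w_n\le1/t_n$, the function $F$ is Lipschitz. Let $d=|\theta_n-\theta_k|$. For $k\ge n$, (8) and the monotonicity of $w$ give
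$$0\le\langle v_k,u_n\rangle=V_k\kappa(d)+w_k\eta(d)\le V_k+w_kd\le V_n.$$
For $k<n$ we have $V_k-V_n\le w_k(1-e^{-Ld})/L$, so (8) gives
$$-w_k\le\langle v_k,u_n\rangle=V_k\kappa(d)-w_k\eta(d)\le\kappa(d)V_n\le V_n.$$
The inner product equals $V_n$ when $k=n$, and it vanishes when $d\ge D$. Together with (13), this shows that for every $r>0$,
$$F(ru_n)=rV_n,\qquad v_n\in\partial F(ru_n),\qquad F(-u_n)\le e^{1-g_n/2}\,\omega(1/t_n). \tag{15}$$

**Step 5.** We construct an approximate orbit and then enforce (2). Put
$$r_{n_0}=1,\qquad r_n=r_{n-1}(1-\beta_nV_n),\qquad y_n=r_nu_n.$$
By (12) and (14), $\sum_{n>n_0}\beta_nV_n\le1/2$, so $1/2\le r_n\le1$. Since $\theta_n\to\infty$, the sequence $\{y_n\}$ is weakly null and not Cauchy.

The numbers $F(y_n)$ decrease strictly to zero. Let $\chi$ be the continuous function on $[0,\infty)$ with $\chi(0)=0$, slope $r_{n-1}$ on $(F(y_n),F(y_{n-1}))$ for $n>n_0$, and slope $1$ beyond $F(y_{n_0})$. It is convex and satisfies $s/2\le\chi(s)\le s$.

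Put $f_*=\chi\circ F$ and $a_n=r_{n-1}v_n$ for $n>n_0$. Then $a_n\in\partial f_*(y_n)$, and Taylor's formula gives
$$y_n+\beta_na_n=r_{n-1}\big(u(\theta_n)-\delta_nu'(\theta_n)\big)=y_{n-1}+O(\delta_n^2).$$
Consequently,
$$\sum_n\|y_{n-1}-y_n-\beta_na_n\|<\infty,\qquad\|a_n\|\le1/t_n. \tag{16}$$
Next, $f_*(y_n)\ge b_n/16\ge1/(16g_n^2t_n)$. By (3), (12) and (15),
$$\omega(f_*(y_n))\ge\frac{\omega(1/t_n)}{16g_n^2}\ge F(-u_n)\ge f_*(-y_n). \tag{17}$$

Finally, define
$$f(x)=\max\{f_*(x),\ \varphi(f_*(-x))\}.$$
This function is convex, Lipschitz and nonnegative, and $f(0)=0$. It satisfies (2), because
$$\varphi(f(-x))=\max\{\varphi(f_*(-x)),\ \varphi(\varphi(f_*(x)))\}\le f(x).$$
We have $f\ge f_*$, with equality at each $y_n$ by (17). Hence $a_n\in\partial f(y_n)$. By (16) and Lemma 5 with $\gamma_n=1$, some sequence (1) does not converge strongly. ∎

For steps of at most geometric growth, in the sense that $\beta_n=O(t_{n-1})$, the test depends only on $\omega$. Put
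$$G(\tau)=1+\log\big(e^\tau\omega(e^{-\tau})\big)\qquad(\tau\ge0).$$
This function is nondecreasing, 1-Lipschitz and at least $1$.

**Corollary 1.** *If $\sup_n\sigma_n<1$, and in particular if $\{\beta_n\}$ is bounded, then (T1) is equivalent to*
$$\int_0^\infty\frac{d\tau}{G(\tau)^2}=\int_0^1\frac{dt}{t\log^2(e\,\omega(t)/t)}=\infty. \tag{T2}$$

*Proof.* The increments $\log(t_n/t_{n-1})$ are bounded and comparable to $\sigma_n$. Hence $t_{k(n)}\omega(1/t_n)\asymp1$ for large $n$, and
$$g_n\asymp1+\log(t_n/t_{k(n)})\asymp G(\log t_n).$$
Thus $\sigma_n/g_n^2$ is comparable to the integral of $G^{-2}$ over $[\log t_{n-1},\log t_n]$. ∎

We turn to maximal monotone operators $\mathcal A_1,\dots,\mathcal A_N$ with a common zero. The following is the method of [1] without its steepest-descent step and with bounded resolvent parameters.

**Algorithm 1.**

*Step 0.* Choose parameters with $0<\underline\beta\le\beta_k^i\le\overline\beta<\infty$ and $0<\underline\gamma\le\gamma_k^i\le1$.

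*Step 1.* Choose $x_0\in\mathcal H$ and start with $k=0$.

*Step 2.* Starting from $x_k^0=x_k$, compute successively for $i=1,\dots,N$
$$y_k^i=\mathcal J_{\beta_k^i}^{\mathcal A_i}x_k^{i-1},\qquad x_k^i=(1-\gamma_k^i)x_k^{i-1}+\gamma_k^iy_k^i.$$

*Step 3.* Put $x_{k+1}=x_k^N$, increase $k$ by one and return to Step 2.

Translate a common zero to the origin, and write
$$a_k^i=\frac{x_k^{i-1}-y_k^i}{\beta_k^i}\in\mathcal A_iy_k^i,\qquad e_k=\sum_{i=1}^N\big(\langle a_k^i,y_k^i\rangle+\|a_k^i\|^2\big).$$
All terms of $e_k$ are nonnegative. By (4) with $z=0$ and the bounds in Step 0, the norms $\|x_k\|$ are nonincreasing and
$$\sum_ke_k<\infty,\qquad\|y_k^i-x_k\|^2=O(e_k). \tag{18}$$

When $\mathcal A_i=\partial f_i$ with $f_i\in\Gamma(\mathcal H)$, we use the merit function
$$\Phi=\sum_{i=1}^N\widehat f_i,\qquad\text{where}\quad\widehat f(x)=\min_v\big\{f(v)+\tfrac12\|x-v\|^2\big\}.$$
If $f$ satisfies (2), reflecting the minimizing point $v$ gives
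$$\widehat f(-x)\le2\,\omega(\widehat f(x)). \tag{19}$$
So $\Phi$ is $\omega$-symmetric whenever every $f_i$ satisfies (2).

**Theorem 2.** *Fix a modulus $\omega$, an integer $N\ge1$ and any parameters allowed in Algorithm 1. Each of the following is equivalent to (T2).*

*(a) Algorithm (1) converges strongly for every $\omega$-symmetric $f$ and every nonsummable sequence of positive steps.*

*(b) The flow $\dot x\in-\partial f(x)$ converges strongly for every $\omega$-symmetric $f$.*

*(c) The method $x_{k+1}=x_k-\nabla f(x_k)$ converges strongly for every $\omega$-symmetric $f$ with 1-Lipschitz gradient.*

*(d) Algorithm 1 converges strongly for all $\mathcal A_i=\partial f_i$ such that the $f_i\in\Gamma(\mathcal H)$ have a common minimizer and $\Phi$ is $\omega$-symmetric.*

*(e) Alternating projections converge strongly for all intersecting closed convex sets $\mathcal C_1,\mathcal C_2$ such that $\operatorname{dist}^2(\cdot,\mathcal C_1)+\operatorname{dist}^2(\cdot,\mathcal C_2)$ is $\omega$-symmetric.*

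*Proof.* In Steps 1 and 2 we assume (T2).

**Step 1.** Let $f$ be $\omega$-symmetric. Suppose that (6) holds with $t_n\ge1$ strictly increasing to infinity. Put $\tau_n=\log t_n$ and $d_n=\|x_n-x_{n-1}\|$, and suppose that
$$f(x_n)=O(1/t_n),\qquad d_n\to0,\qquad\sum_n\frac{d_n^2}{\tau_n-\tau_{n-1}}<\infty. \tag{20}$$
We claim that $\{x_n\}$ converges strongly.

Let $h=d_n/(\tau_n-\tau_{n-1})$ on $(\tau_{n-1},\tau_n]$ and $h=0$ elsewhere. Then $h\in L^2$. For each $j\ge1$ there are arbitrarily large $\tau$ with
$$\int_{\tau-G(\tau)-j}^{\tau}h<\frac1j.$$
Otherwise $Mh(\tau)\ge1/(j(j+1)G(\tau))$ for all large $\tau$, contrary to (T2) and Lemma 1.

For such a $\tau$, choose $n$ with $\tau\in(\tau_{n-1},\tau_n]$. Let $m$ be the largest index with $\tau_m\le\tau-G(\tau)-j$. Since $\tau-G(\tau)\to\infty$, we may require $m\ge j$. Then
$$\|x_n-x_m\|\le d_{m+1}+\frac1j+d_n,\qquad t_m\,\omega(1/t_n)\le e^{\tau-G(\tau)-j}\omega(e^{-\tau})=e^{-1-j}.$$
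Lemma 4 proves the claim. For (1), the conditions (20) follow from (10) and $\tau_n-\tau_{n-1}\ge\sigma_n$. This proves (a), and Lemma 6 gives (b).

**Step 2.** Let $f$ be $\omega$-symmetric, and suppose that for some $K>0$,
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2+Kf(z)\quad(z\in\mathcal H),\qquad\sum_kf(x_k)<\infty. \tag{21}$$
Among the points $x_k$ with $2^j\le k<2^{j+1}$, let $X_j$ minimize $f$. Then $\ell_j=2^jf(X_j)$ is summable. Taking $z=X_j$ in (21) gives $\|X_{j+1}-X_j\|^2\le4K\ell_j$.

Thus Step 1 applies to $\{X_j\}$ with $t_j=2^j$, and $X_j$ converges strongly to a minimizer. By (21), the distance from $x_k$ to that minimizer is nonincreasing. So the whole sequence converges.

In (c), convexity and the descent inequality give
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2+2\big(f(z)-f(x_{k+1})\big),$$
which implies (21).

In (d), we have $\langle a_k^i,v-y_k^i\rangle\le f_i(v)$. Minimizing (5) over $v$ gives the first part of (21) for $\Phi$. Since $f_i(y_k^i)\le\langle a_k^i,y_k^i\rangle$, (18) gives $\Phi(x_k)=O(e_k)$, and hence the second part. This argument works for any $N$ and any allowed parameters. Applied to two indicator functions with $\gamma_k^i=1$, it proves (e).

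**Step 3.** Suppose that (T2) fails. By Theorem 1 and Corollary 1, there is a Lipschitz $f$ satisfying (2) for which (1) with $\beta_n=1$ does not always converge strongly. This disproves (a), and also (b) by Lemma 6. The gradient $\nabla\widehat f=I-\mathcal J_1^{\partial f}$ is 1-Lipschitz, so $\widehat f$ disproves (c) by (19).

For (d), carry out the construction of Theorem 1 with the steps $p_n=\gamma_{n-1}^1\beta_{n-1}^1$. Take $f_1=f$ and $f_2=\dots=f_N=0$. Then $\Phi=\widehat f$ is $\omega$-symmetric. Now $t_n\asymp n$, so (16) gives both summability assumptions of Lemma 5. Hence (d) fails.

For (e), use the modulus $\widetilde\omega(t)=\sqrt{t\,\omega(t)}$, which also fails (T2). As above, there is a Lipschitz convex $f\ge0$, with $f(0)=0$ and $f(-x)\le\widetilde\omega(f(x))$, having a gradient trajectory $x(t)$ that does not converge strongly.

The value $f(x(t))$ is positive and nonincreasing. The change of time $ds=dt/f(x(t))$ therefore turns $x$ into a complete gradient trajectory of $f^2/2$. By Lemma 6, some unit-step proximal sequence of $f^2/2$ does not converge strongly.

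In $\mathcal H\times\mathbb R$, take $\mathcal C_1=\operatorname{epi}f$ and $\mathcal C_2=\mathcal H\times\{0\}$. Then
$$P_{\mathcal C_2}P_{\mathcal C_1}(x,0)=\big(\mathcal J_1^{\partial(f^2/2)}x,\ 0\big).$$
Since $f$ is Lipschitz, the sum of the squared distances from $(x,r)$ to these sets is comparable to $f(x)^2+r^2$. For $f(x)\le1$, (3) gives
$$f(-x)^2\le f(x)\,\omega(f(x))\le\omega(f(x)^2).$$
So this sum is $\omega$-symmetric, and (e) fails. ∎

If $f\ge0$, $f(0)=0$ and $f(-cx)\le\omega(f(x))$, the subgradient inequality shows that $\mathcal A=\partial f$ satisfies
$$0\in\mathcal A0,\qquad\langle b,y+cx\rangle\ge-\omega(\langle a,x\rangle)\quad\text{for all }(x,a),(y,b)\in\mathcal A. \tag{22}$$
This condition makes sense for any monotone operator. On this larger class the threshold is different.

**Theorem 3.** *Fix a modulus $\omega$, an integer $N\ge1$ and any parameters allowed in Algorithm 1. The algorithm converges strongly for all maximal monotone $\mathcal A_1,\dots,\mathcal A_N$ satisfying (22) with some common $c>0$ if and only if*
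$$\int_0^1\frac{dt}{\omega(t)}=\infty. \tag{T3}$$

*Proof.* For $\delta>0$, Fubini's theorem gives
$$\int_1^\infty\varphi(\delta/s)\,ds=\int_0^{\varphi(\delta)}\Big(\frac\delta{\omega(t)}-1\Big)dt.$$
Thus, for each $\delta>0$, (T3) is equivalent to $\sum_k\varphi(\delta/k)=\infty$.

**Step 1.** Assume (T3). There is a sequence of indices $l\to\infty$ along which $l\,\omega(e_l)\to0$. Otherwise $e_k\ge\varphi(\delta/k)$ for some $\delta>0$ and all large $k$, contrary to (18).

Fix $m$. At each step involving $\mathcal A_i$ between sweeps $m$ and $l$, apply (5) with $z=-cx_l$ and $v=-cy_l^i$. By (22) and (18),
$$\langle a_k^i,v-y_k^i\rangle\le\omega(e_l),\qquad\|z-v\|^2=O(e_l).$$
Since $e_l\le\omega(e_l)$, summing gives $(1+c)^2\|x_l\|^2\le\|x_m+cx_l\|^2+o(1)$ along these indices. Equivalently,
$$c\,\|x_m-x_l\|^2\le(1+c)\big(\|x_m\|^2-\|x_l\|^2\big)+o(1).$$
The norms $\|x_k\|$ converge, so $\{x_k\}$ is Cauchy. Its limit is a common zero, by (18) and the closedness of the graphs.

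**Step 2.** Assume that (T3) fails. On $L^2(0,\infty)$, take $u,D,\eta$ from Lemma 7 and define
$$q(x)=\Big(\int_0^\infty e^{2(D-s)}x(s)^2\,ds\Big)^{1/2},\qquad Q=\{b:\ \langle b,x\rangle\le q(x)\text{ for all }x\}.$$
The set $Q$ is bounded, closed and convex.

The pair $(0,0)$ and the pairs $(u(\theta),-e^{-\theta}u'(\theta))$, $\theta\ge0$, form a monotone set. Indeed, $\langle u,u'\rangle=0$, and the monotonicity product for $\theta$ and $\theta+d$ is $(e^{-\theta}-e^{-\theta-d})\eta(d)\ge0$. The range of this set lies in $Q$, because $u'(\theta)$ is a unit vector supported in $[\theta,\theta+D]$.

Let $\mathcal B$ be an extension given by Lemma 2, and put
$$\Psi=\varphi\circ q,\qquad\mathcal A=\mathcal B+\partial\Psi.$$
The function $\Psi$ is continuous and convex. By the sum theorem [8], $\mathcal A$ is maximal monotone with domain $\mathcal H$. Also $0\in\mathcal A0$. For $(x,a),(y,b)\in\mathcal A$, we have $\langle a,x\rangle\ge\Psi(x)$ and
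$$\langle b,-\tfrac12x-y\rangle\le q(\tfrac12x)+\Psi(\tfrac12x)\le q(x)=\omega(\Psi(x)).$$
So (22) holds with $c=1/2$.

Take $\mathcal A_1=\mathcal A$ and $\mathcal A_2=\dots=\mathcal A_N=0$. Put
$$p_n=\gamma_{n-1}^1\beta_{n-1}^1,\qquad t_n=1+p_1+\dots+p_n\asymp n,\qquad y_n=u(\log t_n).$$
The support of $y_n$ shows that $q(y_n)$ and $\|\nabla q(y_n)\|$ are at most $e^D/t_n$. By convexity, $s\varphi'_+(s)\le\varphi(2s)$. Hence
$$\xi_n=\varphi'_+(q(y_n))\nabla q(y_n)\in\partial\Psi(y_n)\quad\text{satisfies}\quad\|\xi_n\|\le\varphi(2e^D/t_n).$$
These bounds are summable because (T3) fails. The vectors $a_n=-u'(\log t_n)/t_n+\xi_n\in\mathcal Ay_n$ satisfy
$$\|a_n\|=O(1/n),\qquad\|y_{n-1}-y_n-p_na_n\|=O(n^{-2}+\|\xi_n\|).$$
The unit vectors $y_n$ are weakly null, so they do not form a Cauchy sequence. Lemma 5 gives an orbit of Algorithm 1 that does not converge strongly. ∎

## 4. Examples

**Example 1.** Table 1 evaluates the two integral tests. Here $\ell=\log(1/t)$. Each formula defines $\omega$ near zero and is continued by a tangent line.

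*Table 1. Moduli that force strong convergence of Algorithm 1.*

| $\omega(t)$ | Convex functions, (T2) | Monotone operators, (T3) |
|---|---|---|
| $t$ | yes | yes |
| $t\,\ell^a$, $a>0$ | yes | exactly when $a\le1$ |
| $t\exp(\ell^a)$, $0<a<1$ | exactly when $a\le1/2$ | no |
| $t^\vartheta$, $0<\vartheta<1$ | no | no |

**Example 2.** Large steps can compensate for a lack of symmetry. Let $\omega(t)=t^\vartheta$ near zero, with $0<\vartheta<1$, and let $\beta_n=\exp(\exp(n^a))$ with $a>0$. Then $\sigma_n\to1$ and $\log t_n\sim\exp(n^a)$.

For large $n$, the index $k(n)$ is the first $k$ with $t_k\ge t_n^\vartheta$. Hence $g_n\asymp1+n^{1-a}$. By Theorem 1, these steps give strong convergence on the whole class exactly when $a\ge1/2$.

**Example 3.** Let $\omega$ satisfy (T2), with $\omega(t)/t\to\infty$ as $t\to0$. On $L^2(0,1)$, let $(Tx)(s)=\int_0^sx$, and consider the asymmetric least squares functional
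$$f(x)=\int_0^1\psi\big((Tx)(s)\big)\,ds,\qquad\psi(r)=\begin{cases}r^2,&r\le0,\\ \varphi(r^2),&r\ge0.\end{cases}$$
It is continuous and convex, and its only minimizer is $0$. Since $\psi(-r)\le\omega(\psi(r))$, Jensen's inequality gives (2). By Theorem 2, every sequence (1) converges strongly to $0$.

The classical criteria do not apply. The unit vectors $x_j=\sqrt j\,\mathbf 1_{[1-1/j,1]}$ form a weakly null minimizing sequence, so compactness fails. Also $0\le Tx_j\le j^{-1/2}$, and so, for every $c>0$,
$$\frac{f(x_j)}{f(-cx_j)}\le\frac{j\,\varphi(1/j)}{c^2}\to0.$$
Thus Okochi's condition fails as well.

**Remark 1.**

- For every modulus, some step sequence satisfies (T1). Choose $\beta_n\ge1$ so large that $t_{n-1}\omega(1/t_n)<1$. Then $g_n=1$.
- For every step sequence, some modulus fails (T1). Let $m(n)$ be the largest $m$ with $s_m\le s_n/2$. Since $m(n)\to\infty$, a concave majorant provides a modulus with $\omega(1/t_n)\ge1/t_{m(n)}$. Then $g_n\ge1+s_n/2$, and the series converges. So no prescribed steps remove Güler's phenomenon for all Lipschitz convex functions.
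- The tests characterize classes. An individual function may have strongly convergent orbits even when its modulus fails the test. Also, Theorem 3 does not contain the results of [11] for all odd operators.
- For several operators we assume an upper bound on $\beta_k^i$, which [1] does not need. Our limit is a common zero, but it need not solve a prescribed variational inequality.

## 5. Conclusion

We have determined how far the evenness assumption can be relaxed on the scale (2).

- For the proximal point algorithm with any given nonsummable positive steps, (T1) is necessary and sufficient for strong convergence on the class.
- For bounded steps this test reduces to (T2). The same condition is exact for the gradient, projection and cyclic methods of Theorem 2.
- For Algorithm 1 with general maximal monotone operators satisfying (22), the exact condition is (T3).

## Reference

[1] Vu Thi Ngoc, A new approximation method for finding zeros of maximal monotone operators, Hanoi University of Science and Technology.

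[2] Rockafellar R.T., Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.*, vol. 14, pp. 877–898, 1976.

[3] Brezis H., Lions P.L., Produits infinis de résolvantes, *Israel J. Math.*, vol. 29, pp. 329–345, 1978.

[4] Güler O., On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.*, vol. 29, pp. 403–419, 1991.

[5] Baillon J.B., Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, *J. Funct. Anal.*, vol. 28, pp. 369–376, 1978.

[6] Hundal H.S., An alternating projection that does not converge in norm, *Nonlinear Anal.*, vol. 57, pp. 35–61, 2004.

[7] Yamada I., The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, North-Holland, pp. 473–504, 2001.

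[8] Brezis H., *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[9] Bruck R.E., Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, *J. Funct. Anal.*, vol. 18, pp. 15–26, 1975.

[10] Okochi H., A note on asymptotic strong convergence of nonlinear contraction semigroups, *Proc. Japan Acad. Ser. A*, vol. 56, pp. 83–84, 1980.

[11] Baillon J.B., Bruck R.E., Reich S., On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces, *Houston J. Math.*, vol. 4, pp. 1–9, 1978.

[12] Gripenberg G., On the asymptotic behaviour of nonlinear contraction semigroups, *Math. Scand.*, vol. 44, pp. 385–397, 1979.

[13] Bartz S., Bauschke H.H., Gao Y., Baillon-Bruck-Reich revisited: divergent-series parameters and strong convergence in the linear case, arXiv:2512.22817, 2025.

[14] Bauschke H.H., Tran Thanh Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491, 2026.

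[15] Bauschke H.H., Tran Thanh Tung, A family of alternating projection examples whose Cesàro means fail to converge strongly, arXiv:2611.14829, 2026.

[16] Hardy G.H., Littlewood J.E., A maximal theorem with function-theoretic applications, *Acta Math.*, vol. 54, pp. 81–116, 1930.

[17] Prékopa A., On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)*, vol. 34, pp. 335–343, 1973.
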